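# A bound on convex functions of a sum of dependent real variables, with the exact range of exponents

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Let $S$ be the sum of a finite adapted sequence of real random variables, and let $S'$ be the sum of a conditionally independent sequence tangent to it. Let $0<p,q<\infty$. We show that the inequality

$$(*)\qquad \|\Phi(S)\|_p\le C_{p,q}\,\|\Phi(S')\|_q$$

holds for all such sequences and all non-negative convex functions $\Phi$ if and only if

$$\frac qp>2+\frac1{q+1}.$$

No growth condition is imposed on $\Phi$, and $S'$ is neither rescaled nor shifted. De la Peña's bound $\mathrm E e^{\lambda S}\le(\mathrm E e^{2\lambda S'})^{1/2}$ follows from $(*)$ as a limiting case. We also obtain conditional, maximal and one-sided tail inequalities which do not require exponential moments.

*Key words:* Decoupling, tangent sequences, convex functions, moment generating function, martingales.

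**RÉSUMÉ.** – Soient $S$ la somme d'une suite finie adaptée de variables aléatoires réelles et $S'$ celle d'une suite tangente conditionnellement indépendante. Pour $0<p,q<\infty$, l'inégalité $(*)$ vaut pour toutes ces suites et toute fonction convexe positive $\Phi$ si et seulement si $q/p>2+1/(q+1)$.

*A.M.S. Classification:* 60E15, 60G42, 60G50.

## 0. INTRODUCTION

This paper compares a sum $S=\sum x_i$ of arbitrarily dependent real variables with the sum $S'=\sum y_i$ of a *decoupled* version of them. Its starting point is the theorem of de la Peña [3], which in additive form reads

$$\mathrm E\exp(\lambda S)\le\sqrt{\mathrm E\exp(2\lambda S')}.\tag{0.1}$$

In other words, $\|\Phi(S)\|_p\le\|\Phi(S')\|_{2p}$ when $\Phi$ is an exponential. This inequality is one-sided and invariant under translation, so it gives information on the location of $S$ as well as on its size. However, it says nothing when $S'$ has no exponential moments.

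We extend (0.1) to all non-negative convex functions and determine exactly what the extension costs. The ratio of exponents $2$ must be replaced by a number larger than

$$\kappa(q)=2+\frac1{q+1},$$

and every such number will do. Since $\kappa(q)\to2$ as $q\to\infty$, the result implies (0.1) with its exact constants.

The closest earlier results concern absolute values. Hitczenko [8] proved that $\|S\|_p\le C\|S'\|_p$ for $p\ge1$, with a universal constant. Hitczenko and Montgomery-Smith [9] proved that $\mathrm E\Phi(|S|)\le C^{1+r}\mathrm E\Phi(|S'|)$ for continuous increasing $\Phi$ with $\Phi(0)=0$ and $\Phi(cx)\le c^r\Phi(x)$ for $c\ge2$. Adapting an example of Talagrand, they also showed that no constant $C$ makes $\mathrm E\Phi(|S|)\le C\,\mathrm E\Phi(C|S'|)$ true for all convex $\Phi$. The sharp constant for second moments was found recently in [5]. These inequalities lose nothing in the exponent for the functions they cover, but they give no bound uniform in $t$ for the functions $(x-t)_+$.

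Replacing exponentials by the functions $(x-t)_+^q$ is a known way of sharpening exponential bounds for martingales with bounded differences (*see* Bentkus [1] and Pinelis [13]). Here this is done for (0.1), with no assumption on the summands. Our conditional inequality (2.2) is in the spirit of Jakubowski's principle of conditioning [11] and of the constrained exponential inequality in [4]. A related comparison for privacy loss variables is studied in [14], where adaptivity is shown to have a cost.

Section 1 contains the definitions and the example responsible for the term $1/(q+1)$. Section 2 derives the main inequalities from a single estimate, which is proved in Section 3.

## 1. DEFINITIONS AND EXAMPLES

All sequences are finite and real valued. We write $\|Z\|_p=(\mathrm E|Z|^p)^{1/p}$ for every $p>0$.

**DEFINITION 1.** – *Two sequences $\{x_i\}$, $\{y_i\}$ adapted to $\{\mathcal F_i\}$ are* tangent *if, for each $i$, the variables $x_i$ and $y_i$ have the same conditional law $\mu_i$ given $\mathcal F_{i-1}$. If moreover, given some $\sigma$-field $\mathcal G$, the $y_i$ are independent with laws $\mu_i$, then $\{y_i\}$ is a* decoupled version *of $\{x_i\}$.*

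Throughout, $S=\sum_{i\le n}x_i$ and $S'=\sum_{i\le n}y_i$. The law of $S'$ given $\mathcal G$ is $\mu_1*\cdots*\mu_n$. We shall work with the standard construction of decoupled versions (*see* Kwapień and Woyczyński [12]).

**DEFINITION 2.** – *A* scheme *of length $n$ consists of Polish spaces $\Omega_i$, Borel probability kernels $P_i(\omega_1,\dots,\omega_{i-1};dz)$ on $\Omega_i$, and real Borel functions $f_i(\omega_1,\dots,\omega_{i-1};z)$, for $1\le i\le n$. At stage $i$, two points $\omega_i,\omega_i'$ are drawn independently from $P_i$, and we set $x_i=f_i(\omega_i)$, $y_i=f_i(\omega_i')$.*

Here and below the dependence on $\omega_1,\dots,\omega_{i-1}$ is suppressed. Put $\mathcal A_k=\sigma(\omega_i:i\le k)$ and $\mathcal F_k=\sigma(\omega_i,\omega_i':i\le k)$. Then $\{y_i\}$ is a decoupled version of $\{x_i\}$, with $\mathcal G=\mathcal A_n$.

**PROPOSITION 1.** – *The joint law of $(x_i,\mu_i)_{i\le n}$ for any adapted sequence is realized by a scheme, after an initial term equal to zero is added.*

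*Proof.* – Take $\omega_1=(0,\mu_1)$ and $\omega_{i+1}=(x_i,\mu_{i+1})$, with $\mu_{n+1}=\delta_0$. Let the kernels be the successive conditional laws, and let each $f_i$ be the first coordinate. Since $\sigma(\mu_i)\subset\sigma(\omega_1,\dots,\omega_i)\subset\mathcal F_{i-1}$, the law of $x_i$ given $\omega_1,\dots,\omega_i$ is $\mu_i$. ∎

The inequalities of Section 2 depend only on this joint law, so it suffices to prove them for schemes.

*Example* 1. – Let $\omega_i$ be the unit drawn at stage $i$ when sampling without replacement, and let $f_i$ give its value. The selection probabilities may depend in any way on the earlier draws. With uniform probabilities, $\{y_i\}$ is the conditionally independent sample of [3]. Hoeffding's comparison with sampling with replacement [10] covers all convex functions under uniform selection, whereas (0.1) covers exponentials under any selection rule. Theorem 1 covers all non-negative convex functions under any rule.

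*Example* 2. – Fix $q>0$ and $m\ge1$. Choose integers $N_1<\dots<N_m$ so that the numbers

$$\varepsilon_j=N_j^{-(q+1)},\qquad s_j=N_j^{(2q+3)/q}$$

satisfy $\sum_j\varepsilon_j\le1/2$ and $s_j\ge\sum_{k<j}2N_k^2s_k$.

Perform independent trials $(j,i)$, with $1\le j\le m$ and $1\le i\le N_j$, in lexicographic order. Trial $(j,i)$ succeeds with probability $\varepsilon_j/N_j$, and then pays $2is_j$. The terms of $S$ are the payments up to and including the first success, then zeros, and then one last term. The last term is $s_j-2is_j$ if the first success was at $(j,i)$. If there was no success it is $-B$, where $B$ is the total of all possible payments.

If the first success falls in block $j$, then $S=s_j$. This has probability between $\varepsilon_j/2$ and $\varepsilon_j$.

To form $S'$, repeat independently all the trials that were performed and keep the last term. If there was no original success, then $S'\le0$. Suppose that the first original success was at $(j,i)$, and let $K$ count the new successes in block $j$. The earlier blocks contribute at most $s_j$. Hence:

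- $S'\le0$ if $K=0$, or if $K=1$ and the new success precedes $(j,i)$;
- $S'\le2s_j$ if $K=1$ and the new success is at $(j,i)$;
- $S'\le2N_jKs_j$ in all cases.

Since $\mathrm P(K=k\mid\mathcal G)\le\varepsilon_j^k/k!$, on the event $\{S=s_j\}$ we have

$$\mathrm E\big((S')_+^q\mid\mathcal G\big)\le(2s_j)^q\Big(\frac{\varepsilon_j}{N_j}+N_j^q\varepsilon_j^2\sum_{k\ge2}\frac{k^q}{k!}\Big)=C_q\,s_j^qN_j^{-(q+2)}.\tag{1.1}$$

With $p_*=q/\kappa(q)=q(q+1)/(2q+3)$, it follows that

$$\mathrm E(S')_+^q\le C_q\,m,\qquad \mathrm E S_+^{p_*}\ge m/2.\tag{1.2}$$

The decoupled sum can thus catch up in two ways: by matching a rare jump accurately, or by making two rare jumps. The proof in Section 3 uses exactly these two possibilities.

## 2. MAIN INEQUALITIES

In this section $\{x_i\}$ is any finite adapted sequence of real variables, $\{y_i\}$ is a decoupled version of it, and $\Phi:\mathbb R\to[0,\infty)$ is any convex function.

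**THEOREM 1.** – *Let $0<p,q<\infty$. If $q/p>\kappa(q)$, there is a constant $C_{p,q}$, depending only on $p$ and $q$, such that*

$$\Big\|\Phi\Big(\sum_{i=1}^nx_i\Big)\Big\|_p\le C_{p,q}\Big\|\Phi\Big(\sum_{i=1}^ny_i\Big)\Big\|_q.\tag{2.1}$$

*If $q/p\le\kappa(q)$, there is no such constant. This remains so if only the functions $\Phi(x)=(x-t)_+$ are admitted, together with only non-negative sequences or only martingale difference sequences.*

**THEOREM 2.** – *Let $q>0$ and $\kappa>\kappa(q)$. There is $C=C(q,\kappa)$ such that, for all $u,\varepsilon>0$,*

$$\mathrm P\Big(\Phi(S)\ge u,\ \ \mathrm E\big(\Phi(S')^q\mid\mathcal G\big)\le\varepsilon u^q\Big)\le C\varepsilon^{1/(\kappa-1)},\tag{2.2}$$

$$\mathrm P(\Phi(S)\ge u)\le C\big(u^{-q}\,\mathrm E\Phi(S')^q\big)^{1/\kappa}.\tag{2.3}$$

*Both inequalities fail for $1<\kappa<\kappa(q)$.*

The two theorems rest on the following estimate, whose proof is given in Section 3.

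**THEOREM 3.** – *Let $q>0$ and $\kappa>\kappa(q)$. There is $c=c(q,\kappa)\in(0,1]$ such that, for every scheme and every $A\in\mathcal A_n$,*

$$\mathrm E\big[(1+S'-S)_+^q\,1_A\big]\ge c\,\mathrm P(A)^\kappa.\tag{2.4}$$

*Proof of Theorems 1 and 2.* – We first show that, if $A\in\mathcal A_n$ and $A\subset\{\Phi(S)\ge u\}$, then

$$\mathrm E[\Phi(S')^q1_A]\ge c\,2^{-\kappa}u^q\,\mathrm P(A)^\kappa.\tag{2.5}$$

This is clear if $\mathrm P(A)=0$ or if $\Phi\ge u$ everywhere. Otherwise $\{\Phi<u\}$ is a non-empty open interval. After a reflection, we may suppose that its right endpoint $t$ is finite and that $A_1=A\cap\{S\ge t\}$ has probability at least $\mathrm P(A)/2$. The right derivative $\lambda$ of $\Phi$ at $t$ is positive, and on $A_1$,

$$\Phi(S')\ge\big(u+\lambda(S'-t)\big)_+\ge u\Big(1+\frac\lambda u(S'-S)\Big)_+.$$

Now (2.5) follows from (2.4), applied to $A_1$ and the functions $\lambda f_i/u$.

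Taking for $A$ the events in (2.2) and (2.3) gives these two inequalities. To obtain (2.1), choose $\kappa(q)<\kappa<q/p$ and integrate (2.3) against $pu^{p-1}du$.

We turn to sharpness. Example 2 with $m=1$, $\Phi(x)=x_+$, $u=s_1$ and $N_1\to\infty$ shows, by (1.1) and (1.2), that each of (2.2) and (2.3) forces $\kappa\ge\kappa(q)$. If $p\ge p_*$, then (1.2) gives

$$\frac{\|S_+\|_p}{\|(S')_+\|_q}\ge\frac{(m/2)^{1/p_*}}{(C_qm)^{1/q}},$$

which is unbounded in $m$ because $p_*<q$.

Adding $B$ to the last term makes the sequence non-negative, and we then use $\Phi(x)=(x-B)_+$. To obtain martingale differences from this non-negative sequence, replace each $x_i$, independently with probability $\delta=1/(2n)$, by $-(\delta^{-1}-1)\mathrm E(x_i\mid\mathcal F_{i-1})$. Do the same to the $y_i$, with independent choices. This can only decrease $S'$. It leaves $S$ unchanged on an independent event of probability at least $1/2$, so the ratio remains unbounded. ∎

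*Remark.* – Theorem 1 implies (0.1). It is enough to treat $\lambda=1$. Given $r>2$, take $p$ so large that $r>\kappa(rp)$, and let $\Phi(x)=e^{x/p}$. Then
$$\mathrm Ee^S\le C_{p,rp}^{\,p}\,(\mathrm Ee^{rS'})^{1/r}.$$
Apply this to $k$ independent repetitions of the sequence, take $k$-th roots and let $k\to\infty$. The constant disappears. For bounded variables, let $r\downarrow2$. In general, truncate the variables to $[-b,a]$ and let first $b$ and then $a$ tend to infinity.

The cases $p=1$ and $q=1$ of Theorem 1 correspond to the additive and multiplicative forms of the theorem in [3].

**COROLLARY 1.** – *The inequality $\mathrm E\Phi(S)\le C_r(\mathrm E\Phi(S')^r)^{1/r}$, $r>0$, holds for all sequences and all non-negative convex $\Phi$ exactly when $r>(1+\sqrt{13})/2$.*

**COROLLARY 2.** – *If the $x_i$ are positive and $0<p<2/5$, then for all real $t$,*

$$\mathrm E\Big(\prod_{i=1}^nx_i-t\Big)_+^p\le C_p\Big(\mathrm E\Big(\prod_{i=1}^ny_i-t\Big)_+\Big)^p.$$

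For Corollary 2, apply (2.1) to $\{\log x_i\}$ with $\Phi(x)=(e^x-t)_+$. In the next corollary $S_k$ and $S_k'$ denote partial sums.

**COROLLARY 3.** – *If $q/p>\kappa(q)$, then*
$$\Big\|\max_{1\le k\le n}\Phi(S_k)\Big\|_p\le C_{p,q}\Big\|\max_{1\le k\le n}\Phi(S'_k)\Big\|_q.$$

*Proof.* – In a scheme, stop both sequences at the first $k$ with $\Phi(S_k)\ge u$, or at $n$ if there is none. Applying (2.3) to the stopped sequences gives (2.3) for the maxima. Then integrate. ∎

**COROLLARY 4.** – *Let $\varphi:\mathbb R\to\mathbb R$ be non-decreasing with $e^{\varphi/q}$ convex, and let $\kappa>\kappa(q)$. If $\mathrm P(S'\ge t)\le e^{-\varphi(t)}$ for all $t$, then*

$$\mathrm P(S\ge t)\le C(q,\kappa)\,e^{-\varphi(t)/\kappa}\quad\text{for all }t.$$

*Proof.* – Put $\Phi=e^{\varphi/q}$, so that $\mathrm P(\Phi(S')\ge u)\le u^{-q}$. Choose $q'<q$ with $\kappa'=\kappa q'/q>\kappa(q')$. Then $\mathrm E\Phi(S')^{q'}\le q/(q-q')$. Apply (2.3) with $q'$, $\kappa'$ and $u=\Phi(t)$. ∎

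*Remark.* – The constant in (2.1) cannot be $1$, as is seen by taking $x_1=x_2$ a random sign and $\Phi(x)=|x|$. Theorem 1 is also special to the real line. If $x_1=x_2$ is uniform on the unit circle and $\Phi(x)=(|x|-2+\delta)_+/\delta$, then $\Phi(S)=1$ while $\|\Phi(S')\|_q\to0$ as $\delta\to0$. We have not optimized the constants, and we do not know whether (2.2)–(2.4) hold at $\kappa=\kappa(q)$.

## 3. A LOWER BOUND FOR THE DECOUPLED SUM ON AN ARBITRARY EVENT

The proof of Theorem 3 passes to the conditional law given $A$ and uses $\log(1/\mathrm P(A))$ as a bound on relative entropy. This device is classical in large deviations (*see* Csiszár [2]), as is Cramér's exponential tilting, which appears in Lemma 3. Steps with moderate likelihood ratio are then handled together, and the few remaining steps are handled one at a time.

We use three published inequalities.

- *Freedman* [7]. If martingale differences bounded by $K$ in absolute value have sum $X$ and total conditional variance $W$, then $\mathrm P(X\ge a,\,W\le w)\le\exp\big(-a^2/(2w+2Ka)\big)$ for $a,w>0$.
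- *Hoeffding* [10]. If $Z$ is a sum of independent variables with values in $[0,w_i]$, then $\mathrm P(Z\le\mathrm EZ-a)\le\exp\big(-2a^2/\sum w_i^2\big)$ for $a>0$.
- *Harris* (*see* [6]). Two increasing events determined by independent real variables have non-negative correlation.

The first lemma records two standard facts.

**LEMMA 1.** – *Let $b>0$.*

(i) *If $B_i\in\mathcal F_i$ and $p_i=\mathrm P(B_i\mid\mathcal F_{i-1})$, then $\mathrm P\big(\bigcup B_i\cap\{\sum p_i\le b\}\big)\le b$.*

(ii) *If $\lambda$ is a finite measure on $\mathbb R$, then $\lambda\{s:\lambda[s,\infty)<b\}\le b$.*

*Proof.* – The probability in (i) is at most $\mathrm E\sum_ip_i1(p_1+\dots+p_i\le b)\le b$. The set in (ii) is an increasing union of half-lines of measure less than $b$. ∎

**LEMMA 2.** – *Let $\{d_k\}$ be adapted and conditionally symmetric, with partial sums $D_k$. Let $\lambda>0$, $K\ge1$ and $\varepsilon=\mathrm P(\max_kD_k>\lambda)$. Then*

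$$\mathrm P\Big(\sum d_k^2>K^3\lambda^2\Big)\le7\varepsilon+17/K.$$

*Proof.* – Let $\tau$ be the first exit time of $D_k$ from $[-K\lambda,\lambda]$, or $n$ if there is no exit. Put $b=(K+1)\lambda$. A jump with $|d_k|>b$ at a time $k\le\tau$ forces an exit on the side given by its sign. By symmetry, the event $B$ that such a jump occurs has probability at most $2\varepsilon$.

The variable $Z=\sum_{k\le\tau}d_k1(|d_k|\le b)$ has mean zero and $|Z|\le4K\lambda$. Also $Z\le\lambda$ unless $\max D_k>\lambda$. Thus $\mathrm EZ_-=\mathrm EZ_+\le\lambda+4K\lambda\varepsilon$, and so $\mathrm P(Z<-K\lambda)\le1/K+4\varepsilon$.

Outside $B\cup\{\max D_k>\lambda\}\cup\{Z<-K\lambda\}$ there is no exit, and $\sum d_k^2$ equals $\sum_{k\le\tau}d_k^21(|d_k|\le b)$. The latter sum has expectation $\mathrm EZ^2\le16K^2\lambda^2$. Markov's inequality finishes the proof. ∎

The next lemma says that a decoupled sum usually has a reasonable chance of reaching the original sum, provided that the number of scales involved is controlled.

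**LEMMA 3.** – *Let $\{u_i\}$ be adapted with conditional laws $\lambda_i$, and suppose that $\sum u_i^2\le4^J$ a.s. for a positive integer $J$. Then*

$$(\lambda_1*\cdots*\lambda_n)\Big[\sum u_i-\tfrac14,\ \infty\Big)\ge\exp\big(-(\log J)^6\big)$$

*outside an event whose probability tends to $0$ as $J\to\infty$, uniformly over all such sequences.*

*Proof.* – Put $L=\log J$ and assume $J$ large. Subtracting conditional medians does not affect the conclusion. After this subtraction, each $\lambda_i$ has median $0$ and is carried by $[-2^{J+1},2^{J+1}]$, and $\mathrm E\sum\operatorname{Var}\lambda_i\le4^J$.

Let $\chi(s)=\max(-1,\min(s,1))$. For $\sigma\in\{2^{-J},2^{-J+1},\dots,2^{J+1}\}$, let $m_i(\sigma)$ and $v_i(\sigma)$ be the mean and variance of $\chi(s/\sigma)$ under $\lambda_i(ds)$. Set

$$X_\sigma=\sum_i\big(\chi(u_i/\sigma)-m_i(\sigma)\big),\qquad W_\sigma=\sum_iv_i(\sigma),\qquad a_\sigma=L\max\big(\sqrt{W_\sigma},L\big),$$

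$$\Gamma_\sigma=\sum_i\lambda_i(-\infty,-\sigma)+\sum_i\min\big(1,J^2\lambda_i(\sigma,\infty)\big).$$

With probability $1-o(1)$, the following two statements hold for all these $\sigma$.

(a) $X_\sigma\le a_\sigma$.

(b) If $\Gamma_\sigma\le L^4$, then $\lambda_i[u_i,\infty)\ge J^{-2}$ for each $i$ with $u_i>\sigma$.

To see (a), note that outside an event of probability $1/J$ we have $\sum\operatorname{Var}\lambda_i\le J4^J$, and hence $W_\sigma\le J16^J$ for all $\sigma$. For $w=4^kL^2$ with $1\le k\le3J$, Freedman's inequality gives

$$\mathrm P\big(X_\sigma>a_\sigma,\ w/4\le\max(W_\sigma,L^2)\le w\big)\le\mathrm P\big(X_\sigma\ge L\sqrt w/2,\ W_\sigma\le w\big)\le e^{-L^2/16}.$$

There are $O(J^2)$ pairs $(\sigma,k)$, so (a) follows.

For (b), Lemma 1(ii) shows that the event $\{u_i>\sigma,\ \lambda_i[u_i,\infty)<J^{-2}\}$ has conditional probability at most $\min(J^{-2},\lambda_i(\sigma,\infty))$. By Lemma 1(i), statement (b) fails with probability at most $(2J+2)L^4/J^2$.

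Now fix an outcome satisfying (a) and (b). Let $\sigma$ be the smallest scale with $\Gamma_\sigma\le L^4$; it exists because $\Gamma$ vanishes at the largest scale. Write $W=W_\sigma$ and $a=a_\sigma$. From here on, probabilities refer to independent variables $u_i'$ with laws $\lambda_i$. Put $\zeta_i=\chi(u_i'/\sigma)$ and $X'=\sum(\zeta_i-\mathrm E\zeta_i)$. Consider the increasing events

$$B_1=\{u_i'\ge u_i\text{ whenever }u_i>\sigma,\text{ and }u_i'\ge-\sigma\text{ for all other }i\},\qquad B_2=\{\sigma X'\ge\sigma a-\tfrac14\}.$$

On $B_1$ we have $u_i'-\sigma\zeta_i\ge u_i-\sigma\chi(u_i/\sigma)$ for every $i$. By (a), therefore, $\sum u_i'\ge\sum u_i-1/4$ on $B_1\cap B_2$.

By (b), each $i$ with $u_i>\sigma$ contributes at least $1$ to $\Gamma_\sigma$, so there are at most $L^4$ such indices. Using $1-s\ge e^{-2s}$ on $[0,1/2]$ for the other indices, we get $\mathrm P(B_1)\ge J^{-2L^4}e^{-2L^4}$. By Harris's inequality, it remains to prove that $\mathrm P(B_2)\ge e^{-L^4}$.

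Let $\Lambda(t)=\log\mathrm Ee^{tX'}\ge0$. Since $|\zeta_i|\le1$, we have $|\Lambda'''|\le2\Lambda''$. For $t\ge0$ this gives

$$\Lambda''(t)\le W+2\Lambda'(t),\qquad\Lambda'(t)\ge tWe^{-2t}.$$

We claim that, for $t_0>0$,

$$\Lambda'(t_0)\ge2a\quad\Longrightarrow\quad\mathrm P(X'\ge a)\ge\tfrac12e^{-3t_0a}.\tag{3.1}$$

Indeed, choose $t\in(0,t_0]$ with $\Lambda'(t)=2a$. Under the law with density $e^{tX'-\Lambda(t)}$, the variable $X'$ has mean $2a$ and variance at most $W+4a\le a^2/2$. It therefore lies in $[a,3a]$ with probability at least $1/2$, which gives (3.1). There are three cases.

*Case 1: $W\ge L^3$.* Here $a=L\sqrt W$. The value $t_0=4L/\sqrt W$ satisfies $\Lambda'(t_0)\ge2a$, and $t_0a=4L^2$. So (3.1) gives the required bound.

*Case 2: $W<L^3$ and $\sigma=2^{-J}$.* Here $a\le L^{5/2}$, and $B_2$ contains $\{X'\ge-2L^{3/2}\}$. This event has probability at least $3/4$.

*Case 3: $W<L^3$ and $\sigma>2^{-J}$.* Again $a\le L^{5/2}$, and now $\Gamma_{\sigma/2}>L^4$. Since $\zeta_i$ has median $0$, comparison with an independent copy gives $\operatorname{Var}\zeta_i\ge\mathrm P(\zeta_i<-1/2)/8$. With $p_i=\mathrm P(\zeta_i>1/2)$, it follows that

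$$\sum_i\min(1,J^2p_i)\ge L^4-8L^3\ge L^4/2.$$

If $p_i>0$, then $\mathrm E\zeta_i\le\frac12\mathrm E(\zeta_i\mid\zeta_i>0)\le\frac12\mathrm E(\zeta_i\mid\zeta_i>1/2)$. Hence $\mathrm E(\zeta_i-\mathrm E\zeta_i\mid\zeta_i>1/2)\ge1/4$. Take $t_0=12L$, and apply Jensen's inequality on $\{\zeta_i>1/2\}$ to the non-negative convex function $e^s-1-s$. This yields

$$\mathrm Ee^{t_0(\zeta_i-\mathrm E\zeta_i)}\ge1+p_i(J^3-1-3L)\ge1+J^2p_i.$$

Thus $\Lambda(t_0)\ge L^4/4$ and $\Lambda'(t_0)\ge\Lambda(t_0)/t_0\ge L^3/48\ge2a$. As $t_0a\le12L^{7/2}$, (3.1) again gives the required bound. ∎

*Proof of Theorem 3.* – Let $h_0$ be large, depending only on $q$ and $\kappa$, and put $c=e^{-\kappa h_0}$. We use induction on $n$, the case $n=0$ being trivial. Assume $\mathrm P(A)>0$ and set

$$h=h_0+\log\frac1{\mathrm P(A)},\qquad H=h^{1/4},\qquad N=h^{7/8},\qquad J=\lceil h^4\rceil,\qquad\beta=h^{-11},\qquad\alpha=\frac1{q+1}.$$

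The symbols $o(\cdot)$ and $O(\cdot)$ refer to $h\to\infty$. They are uniform in $n$, in the scheme and in $A$.

Let $M_k=\mathrm P(A\mid\mathcal A_k)/\mathrm P(A)$, computed from the kernels, so that $M_k\le e^h$. Define

$$g_i(z)=\log\frac{M_i(\omega_1,\dots,\omega_{i-1},z)}{M_{i-1}(\omega_1,\dots,\omega_{i-1})},\qquad Q_i(dz)=e^{g_i(z)}P_i(dz),\qquad\gamma_i=g_i(\omega_i),$$

with $g_i=0$ when $M_{i-1}=0$. Let $\mathrm Q$ be the law of the scheme with kernels $Q_i$. Under $\mathrm Q$, the path $\omega=(\omega_1,\dots,\omega_n)$ has law $\mathrm P(\cdot\mid A)$. On $\mathcal F_k$ we have $d\mathrm Q/d\mathrm P=M_kM_k'$, where $M_k'=\exp\sum_{i\le k}g_i(\omega_i')$.

Subtracting from $f_i$ a median under $Q_i$ does not change $y_i-x_i$. We may therefore assume that *$f_i$ has median $0$ under $Q_i$.*

**Step 1. A bound on the size of the terms.** Let $D_k=\sum_{i\le k}(y_i-x_i)$, and let $\tau$ be the first $k$ with $D_k>e^{h^3}$, with $\tau=\infty$ if there is none. On $\{\tau=k\}$, condition on $\mathcal F_k$ and divide the remaining $f_i$ by $1+D_k$. The remaining scheme is shorter, so the induction hypothesis gives

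$$\mathrm E\big[(1+D_n)_+^q1_A\mid\mathcal F_k\big]\ge c\,e^{qh^3}\,\mathrm P(A)^\kappa M_k^\kappa.$$

This proves (2.4) unless

$$\mathrm E[M_\tau^\kappa;\ \tau\le n]\le e^{-qh^3},\tag{3.2}$$

which we assume from now on.

Since $\int e^{-g_i}dQ_i\le1$, both $1/M_k$ and $1/M_k'$ are $\mathrm Q$-supermartingales. As $\log M_k\le h$, the $\gamma_i$ are $\mathrm Q$-integrable, and $g_i(\omega_i')$ has the same law as $\gamma_i$. Hence $\log M_k'$ is a $\mathrm Q$-submartingale with $\mathrm E_{\mathrm Q}(\log M_n')_+\le h+1$. The maximal inequalities show that, with $\mathrm Q$-probability $1-o(1)$, we have $M_k\ge e^{-h}$ and $M_k'\le e^{h^2}$ for all $k$. On this event $M_kM_k'\le e^{h^2+\kappa h}M_k^\kappa$. By (3.2),

$$\mathrm Q(\tau\le n)\le o(1)+e^{h^2+\kappa h-qh^3}=o(1).$$

Lemma 2 with $K=h$ now gives $\sum(y_i-x_i)^2\le h^3e^{2h^3}$ with $\mathrm Q$-probability $1-o(1)$.

Given $\omega$, each inequality $|y_i-x_i|\ge|x_i|$ has $\mathrm Q$-probability at least $1/2$. Consequently $\sum x_i^2\,1(|y_i-x_i|\ge|x_i|)\ge\frac14\sum x_i^2$ with conditional probability at least $1/3$. We conclude that

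$$\mathrm Q\Big(\sum x_i^2\le4^J\Big)=1-o(1).\tag{3.3}$$

**Step 2. The steps with moderate likelihood ratio.** Let $\psi(s)=s-1+e^{-s}$, which satisfies $\psi(s)\ge s^2/(2+|s|)$. Put $\delta_i=\int\psi(g_i)\,dQ_i$. Since $\delta_i\le\int g_i\,dQ_i$,

$$\mathrm E_{\mathrm Q}\sum\psi(\gamma_i)=\mathrm E_{\mathrm Q}\sum\delta_i\le h.\tag{3.4}$$

Define

$$R_i=\Big\{z:\ |g_i(z)|\le H,\ \ \sum_{j<i}x_j^2+f_i(z)^2\le4^J\Big\},\qquad I=\{i:\omega_i\in R_i\},\qquad T=\{1,\dots,n\}\setminus I.$$

For $i\in I$, let $\bar g_i$ and $s_i^2$ be the mean and variance of $g_i$ under $Q_i(\cdot\mid R_i)$. Let $\nu=\bigotimes_{i\in I}Q_i(\cdot\mid R_i)$. With $\mathrm Q$-probability $1-o(1)$, the path $\omega$ has the following four properties.

- **(A)** $\sum x_i^2\le4^J$, and $\gamma_j>H$ for all $j\in T$.
- **(B)** Each of $|T|$, $\sum_iQ_i(R_i^c)$ and $\sum_{i\in I}\log(1/Q_i(R_i))$ is at most $N$, and $\sum_i\delta_i\le h^{3/2}$.
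- **(C)** $\sum_Is_i^2\le h^{3/2}$ and $\big|\sum_I(\gamma_i-\bar g_i)\big|\le N$.
- **(D)** $\nu\big\{z:\sum_If_i(z_i)\ge\sum_Ix_i-\frac14\big\}\ge\exp(-(\log J)^6)$.

Property (A) follows from (3.3) and the bound $\mathrm Q(\min_i\gamma_i<-H)\le h/\psi(-H)$.

For (B), let $\theta$ be the first $i$ with $\sum_{j\le i}x_j^2>4^J$, or $n$ if there is none. By (3.4),

$$\mathrm E_{\mathrm Q}\sum_{i\le\theta}Q_i(R_i^c)=\mathrm E_{\mathrm Q}\,|T\cap[1,\theta]|\le2h/H+1=o(N).$$

The same bound holds for $\mathrm E_{\mathrm Q}\sum_{i\in I,\,i\le\theta}\log(1/Q_i(R_i))$, because $r\log(1/r)\le1-r$. Now use Markov's inequality, (3.3) and (3.4).

For (C), the variables $1(i\in I)(\gamma_i-\bar g_i)$ are martingale differences. Their sum has second moment

$$\mathrm E_{\mathrm Q}\sum_Is_i^2\le\mathrm E_{\mathrm Q}\sum_I\gamma_i^2\le(H+2)h=o(h^{3/2}),$$

and both assertions follow from Markov's inequality.

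For (D), apply Lemma 3 under $\mathrm Q$ to $u_i=x_i1(i\in I)$, with each $\mathcal A_{i-1}$ enlarged by the event $\{i\in I\}$. The definition of $R_i$ ensures that $\sum u_i^2\le4^J$.

Jensen's inequality gives $\bar g_i\ge\log Q_i(R_i)$. So (B) and (C) imply $\sum_I\gamma_i\ge-2N$. Since $\sum_i\gamma_i=\log M_n\le h$,

$$\sum_{j\in T}\gamma_j\le h+2N.\tag{3.5}$$

**Step 3. The remaining steps.** Call an index $i$ *calm* if $\delta_i\le1/30$ and $Q_i(R_i^c)\le1/10$. This is decided by $\omega_1,\dots,\omega_{i-1}$. Under (B), at most $h^2$ indices are not calm. For a calm index, $Q_i(g_i>1)\le\delta_i/\psi(1)<1/10$. Since $f_i$ has median $0$ under $Q_i$, it follows that

$$P_i(f_i\ge0)\ge\tfrac1{10},\qquad Q_i(f_i\le0\mid R_i)\ge\tfrac25\qquad(i\text{ calm}).\tag{3.6}$$

We show that two further properties hold with $\mathrm Q$-probability $1-o(1)$.

- **(E)** If $j\in T$ is not calm, then $P_j(f_j\ge x_j)\ge\beta e^{-\gamma_j-1}$.
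- **(F)** If $j\in T$ is calm and $1/(8h)\le t<x_j$, then for some $b\ge\beta t/(4x_j)$ at least one of the following holds.
  - (F1) $P_j(f_j\ge x_j)\ge be^{-\gamma_j-1}$.
  - (F2) There are weights $w_i\in[0,b]$, $i\in I$, vanishing unless $i$ is calm, such that $\sum_Iw_i\ge hb/2$ and $P_i(R_i^c\cap\{f_i\ge x_j-t\})\ge w_ie^{-\gamma_j-1}$.

Thus the jump $x_j$ can be reproduced either at its own time or, up to an error $t$, at many other times.

For $C\subset\Omega_i$ and $b>0$, define the *$b$-top* of $C$ to be the set of $z\in C$ with $Q_i(C\cap\{f_i\ge f_i(z)\})<b$. By Lemma 1(ii), it has $Q_i$-measure at most $b$. If $g_i\le l$ on $C$, and $\omega_i$ belongs to $C$ but not to its $b$-top, then

$$P_i(f_i\ge x_i)\ge be^{-l}.\tag{3.7}$$

For indices that are not calm, consider the $\beta$-tops of the sets $\{g_i\le l\}$, for integers $1\le l\le2h$. By Lemma 1(i), the probability that (B) holds and some such $\omega_i$ lies in one of these tops is at most $2h^3\beta=o(1)$. If this does not happen, (E) follows from (3.7) with $l=\lceil\gamma_j\rceil$, which is at most $2h$ by (3.5).

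For calm indices, consider the sets

$$C_i=\{z:\ H<g_i(z)\le l,\ \ d2^s<f_i(z)\le(d+1)2^s\},$$

where $l,r,s,d$ are integers with $1\le l\le2h$, $-h\le s\le r\le J$ and $0\le d<2^{r-s}$. For other indices put $C_i=\varnothing$. Let $b=\beta2^{s-r}$, and let $w_i$ be the $Q_i$-measure of the $b$-top of $C_i$. By Lemma 1(i), the probability that some $\omega_i$ lies in its top while $\sum_iw_i\le hb$ is at most $hb$. Summing over $(l,r,s,d)$ gives at most

$$2h(J+h+1)^2\,h\beta=o(1).$$

Exclude all these events.

Given $j$ and $t$ as in (F), take $l=\lceil\gamma_j\rceil$ and define $r,s$ by $2^{r-1}<x_j\le2^r$ and $2^s\le t<2^{s+1}$. By (A) and (3.5), these integers lie in the stated ranges, and $\omega_j\in C_j$ for one value of $d$. Also $b\ge\beta t/(4x_j)$.

If $\omega_j$ is not in the top, (3.7) gives (F1). If it is, then $\sum_iw_i>hb$, and discarding the indices in $T$ loses at most $Nb\le hb/2$. Since $C_i\subset R_i^c\cap\{f_i\ge x_j-t\}$ and $g_i\le l$ on $C_i$, we obtain (F2).

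**Step 4. One jump or two.** Fix a path $\omega$ satisfying (A)–(F). Call $j\in T$ *easy* if $P_j(f_j\ge x_j)\ge\beta e^{-\gamma_j-1}/16$, and *hard* otherwise. By (E), hard indices are calm.

If some hard index satisfies $x_j\ge e^{\alpha\gamma_j}$, let $j_*$ be such an index with the largest $x_j$, and put $\rho=x_{j_*}$. Otherwise put $\rho=1$ and leave $j_*$ undefined. In both cases $\rho\ge1$, and $x_j\le\rho e^{\alpha\gamma_j}$ for every hard $j$. Let $t=\rho/(8h)$.

To each $j\in T$ we attach a threshold $a_j$, which $y_j$ will be required to reach, and zero, one or two *requests*. A request asks for a jump of at least a given size at some index in $I$.

1. If $j$ is easy, put $a_j=x_j$.
2. If $j\ne j_*$ is hard and $x_j\le t$, put $a_j=0$.
3. If $j\ne j_*$ is hard and $x_j>t$, apply (F). Here $b\ge\beta e^{-\alpha\gamma_j}/(32h)$. If (F1) holds, put $a_j=x_j$. Otherwise put $a_j=0$ and make one request of size $x_j-t$.
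4. If $j=j_*$, apply (F) with $\rho/4$ in place of $t$. Here $b\ge\beta/16$, so (F1) is impossible. Put $a_j=0$ and make two requests, each of size $3\rho/4$.

Number the requests $k=1,\dots,m$, where $m\le N+1$. Let $v_k$ be the size of request $k$. From (F2), this request carries a bound $b_k$, weights $w_{ik}$, and a number $l_k=\gamma_j+1$, where $j$ is the index that made it.

The errors in cases 2 and 3 total at most $Nt\le\rho/8$, and case 4 gains $\rho/2$. So, whether or not $j_*$ exists,

$$\sum_{j\in T}a_j+\sum_kv_k\ge\sum_{j\in T}x_j+\frac\rho4-\frac34.\tag{3.8}$$

We also have

$$\rho^q\prod_{j\in T}P_j(f_j\ge a_j)\prod_kb_ke^{-l_k}\ge h^{-23N}\exp\Big(-(1+\alpha)\sum_{j\in T}\gamma_j\Big).\tag{3.9}$$

Indeed, by (3.6), the factors belonging to an index $j\ne j_*$ have product at least $h^{-23}e^{-(1+\alpha)\gamma_j}$. Those belonging to $j=j_*$, together with $\rho^q$, have product at least

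$$e^{q\alpha\gamma_j}\cdot\tfrac1{10}\,(\beta/16)^2e^{-2\gamma_j-2}\ge h^{-23}e^{-(1+\alpha)\gamma_j}.$$

The last inequality uses $2-q\alpha=1+\alpha$, which is the reason for the choice of $\alpha$.

**Step 5. Meeting all the requirements together.** Under $\mathrm P$ and given $\omega$, the points $(\omega_i')_{i\in I}$ have law $\pi=\bigotimes_IP_i$. Let $F$ be the set of $z\in\prod_IR_i$ satisfying the three conditions

$$\sum_If_i(z_i)\ge\sum_Ix_i-\frac14,\qquad\sum_Ig_i(z_i)\le\sum_I\gamma_i+2N,$$

$$\sum_Iw_{ik}\,1\big(f_i(z_i)\le0\big)\ge\frac{hb_k}{10}\quad\text{for every }k.$$

Under $\nu$, the first condition has probability at least $\exp(-(\log J)^6)$, by (D). By (C) and Freedman's inequality, the second fails with probability at most

$$\exp\big(-N^2/(2h^{3/2}+4HN)\big)\le\exp(-h^{1/4}/4).$$

For the third, write $W=\sum_Iw_{ik}\ge hb_k/2$. The sum in question has mean at least $2W/5$, by (3.6). By Hoeffding's inequality it falls below $W/5$ with probability at most $\exp(-2W/(25b_k))\le e^{-h/25}$. Hence $\nu(F)\ge\frac12\exp(-(\log J)^6)$.

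On $\prod_IR_i$ we have $d\pi=\prod_I\big(Q_i(R_i)e^{-g_i(z_i)}\big)\,d\nu$. Using (B), we obtain

$$\pi(F)\ge\exp\Big(-\sum_I\gamma_i-4N\Big).\tag{3.10}$$

For a tuple $\mathbf i=(i_1,\dots,i_m)$ of distinct elements of $I$, let $F_{\mathbf i}$ be the part of $F$ where $f_{i_k}(z_{i_k})\le0$ for all $k$. Let $G_{\mathbf i}$ be the set of $z\in\prod_I\Omega_i$ such that

- $z_{i_k}\notin R_{i_k}$ and $f_{i_k}(z_{i_k})\ge v_k$ for every $k$;
- $z_i\in R_i$ for all other $i\in I$, and the sum of $f_i(z_i)$ over these other indices is at least $\sum_Ix_i-1/4$.

These two conditions involve disjoint sets of coordinates, and the second holds on $F_{\mathbf i}$. By (F2), therefore,

$$\pi(G_{\mathbf i})\ge\pi(F_{\mathbf i})\prod_kw_{i_kk}\,e^{-l_k}.$$

A point of $G_{\mathbf i}$ determines the set $\{i_1,\dots,i_m\}=\{i\in I:z_i\notin R_i\}$, so it lies in at most $m!$ of the sets $G_{\mathbf i}$. Moreover, for $z\in F$, the indices with $f_i(z_i)\le0$ still carry weight at least $hb_k/10-mb_k\ge mb_k$ for request $k$ after any $m-1$ of them are removed. With $G=\bigcup_{\mathbf i}G_{\mathbf i}$, this gives

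$$\pi(G)\ge\frac1{m!}\int_F\sum_{\mathbf i}\prod_kw_{i_kk}\,e^{-l_k}\,1\big(f_{i_k}(z_{i_k})\le0\big)\,d\pi\ge\pi(F)\prod_kb_ke^{-l_k}.\tag{3.11}$$

When $m=0$, this holds with the empty tuple.

Suppose that $(\omega_i')_{i\in I}\in G$ and that $y_j\ge a_j$ for all $j\in T$. Then (3.8) gives $1+S'-S\ge\rho/4$. These requirements are independent given $\omega$. Combining (3.9), (3.10) and (3.11), and then using (3.5), we obtain

$$\begin{aligned}\mathrm E\big[(1+S'-S)_+^q\mid\mathcal A_n\big]&\ge4^{-q}h^{-23N}\exp\Big(-4N-\sum_{i=1}^n\gamma_i-\alpha\sum_{j\in T}\gamma_j\Big)\\&\ge\exp\big(-(1+\alpha)h-O(h^{7/8}\log h)\big).\end{aligned}$$

This holds on a set of paths whose conditional probability given $A$ is at least $1/2$. Since $\mathrm P(A)\ge e^{-h}$ and $\kappa>2+\alpha$, a sufficiently large $h_0$ gives

$$\mathrm E\big[(1+S'-S)_+^q1_A\big]\ge\tfrac12\exp\big(-(2+\alpha)h-O(h^{7/8}\log h)\big)\ge e^{-\kappa h}=c\,\mathrm P(A)^\kappa.$$

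Every condition imposed on $h_0$ depends only on $q$ and $\kappa$, so the induction is complete. ∎
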